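# Universality of diffusion condensation: nested convex hulls are the only constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion condensation repeatedly builds a diffusion operator from a dataset and uses it to move the data. Huguet et al. showed that the convex hulls of the resulting datasets are nested, and they bounded the change in persistent homology by the diameter. We prove a converse. In dimension at least two, condensation can approximate a given finite sequence of connected compact shapes if and only if their convex hulls are nested. The distribution of the data on each shape, and the joint distribution across shapes, can also be prescribed. This holds for the Gaussian, Laplace, and $\alpha$-decay kernels, for every sufficiently small constant bandwidth and every sufficiently large number of points. The input can be an arbitrarily small perturbation of a random sample. Geometrically, it follows that on connected shapes every continuous, bandwidth-independent monotone quantity is a function of the convex hull. Topologically, condensation can create and destroy a loop as large as the dataset any number of times, and the best constant in the bottleneck bound is $1/2$. The proof rests on chains of almost equally spaced clusters, whose collective motion we control backward in time.

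## 1. Introduction

Many methods in data analysis describe a point cloud by smoothing it progressively. Diffusion condensation [3] does so by replacing each point with a kernel-weighted average of the data, recomputing the kernel, and repeating. The resulting datasets are read as increasingly coarse summaries of the input, and they have been used to cluster and visualize single-cell measurements [15]. This reading presumes that structure seen at a late step was already present in the input.

Huguet et al. [14] studied the geometry and topology of this process. They proved that its convex hulls are nested, gave conditions for convergence to a point, and showed that its persistence diagrams move by at most the current diameter. These results say little about what happens inside the hull. One might hope for stronger statements: that the variance decreases, that a large loop cannot arise from a convex set, or that a loop cannot return once it has been filled.

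In this paper we show that no such strengthening holds for all inputs, even approximately. For connected shapes in dimension at least two, nesting of the hulls is the only restriction on the sequences that the process can approximate. For example, take a large uniform sample from a disk. After moving each point by an arbitrarily small amount, Gaussian condensation with a small constant bandwidth can turn it into the uniform distribution on the boundary circle, back into the disk, and so on any prescribed number of times.

Section 2 fixes the setting and reviews earlier work. Section 3 shows that condensation can carry out any sequence of certain elementary moves. Section 4 uses these moves to prove the main theorem, and Section 5 gives the topological consequences. Three technical lemmas are proved in the appendices.

## 2. Diffusion condensation

### 2.1. Notations and setup

Fix an exponent $\alpha\ge1$ and an integer diffusion time $\tau\ge1$. For a bandwidth $\epsilon>0$, let
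$$k(r)=\exp\bigl(-(r/\epsilon)^\alpha\bigr).$$
This is the $\alpha$-decay kernel, with the Laplace kernel at $\alpha=1$ and the Gaussian kernel at $\alpha=2$. For a finite dataset $\mathsf X=(x(i))_{i\in I}$ in $\mathbb R^d$, with masses $w_i>0$ summing to one, define
$$\mathbf P(i,j)=\frac{w_j\,k(|x(i)-x(j)|)}{\sum_l w_l\,k(|x(i)-x(l)|)},\qquad F(\mathsf X)=\mathbf P^\tau\mathsf X .$$
The *condensation process* is $\mathsf X_{t+1}=F(\mathsf X_t)$. With equal masses, it is the process of [14] with constant bandwidth, without density normalization or the optional merge step.

Our main results concern equal masses. General masses are a bookkeeping device: coincident points stay together and act as a single point carrying their total mass. The map $F$ is continuous, commutes with translations, and is unchanged if all masses are multiplied by a constant. Moreover, $F(\mathsf X)\subseteq\operatorname{conv}(\mathsf X)$.

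Write $\|\mathsf X\|=\max_i|x(i)|$. We have $k(cr)\le k(r)^c$ for $c\ge1$. Since $rk(r)\le\epsilon$,
$$\|F(\mathsf X)-\mathsf X\|\le\tau\|\mathbf P\mathsf X-\mathsf X\|\le\frac{\tau\epsilon}{\min_iw_i}.\tag{2.1}$$
On $[0,D]$, the function $\log k$ has Lipschitz constant $\alpha D^{\alpha-1}\epsilon^{-\alpha}$. Hence, if $\operatorname{diam}(\mathsf X)\le D$,
$$|\log\mathbf P(i,j)-\log\mathbf P(i',j)|\le2\alpha D^{\alpha-1}\epsilon^{-\alpha}|x(i)-x(i')|.\tag{2.2}$$
For the same reason, $F$ has Lipschitz constant $O(\epsilon^{-\alpha})$ on such datasets as $\epsilon\to0$.

The open $r$-neighborhood of a set $A$ is $A^r$, and $\mathrm d_H$ is the Hausdorff distance. The Prokhorov distance $\mathrm d_P(\mu,\nu)$ is the infimum of all $\gamma$ such that $\mu(A)\le\nu(A^\gamma)+\gamma$ and $\nu(A)\le\mu(A^\gamma)+\gamma$ for every Borel set $A$. It metrizes weak convergence. On products of copies of $\mathbb R^d$ we use the maximum of the Euclidean distances.

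### 2.2. Related work and open questions

For $\tau=1$, the process is also known as blurring mean shift. In that setting, nesting of the hulls goes back to Cheng [8], and Carreira-Perpiñán [5] showed cubic convergence for Gaussian populations. Yamasaki and Tanaka [17] obtained general convergence rates from a monotone objective that depends on the bandwidth. For the linear heat equation, Chen and Edelsbrunner [7] proved decay bounds on norms of persistence diagrams. These works concern eventual simplification, and they do not determine which intermediate shapes can occur.

The closest small-bandwidth analyses concern self-attention dynamics on a sphere. Geshkovski, Koubbi, Polyanskiy, and Rigollet [9] and Bruno, Pasqualotto, and Agazzi [4] describe an exponentially slow phase in which the closest pair of clusters merges. In [4] this pair is assumed to be unique. We work on the same time scale, but with many pairs that are almost tied.

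The paper [4] also connects an earlier phase to the backward heat equation. Backward diffusion is known to allow great flexibility through fine-scale structure, as in Höllig's construction [12]. Finally, particle systems can be steered between prescribed states by time-dependent controls [2, 10]. Here there are no controls, and only the input is chosen.

The analysis in [14] leaves two questions open. Which sequences of shapes can condensation produce? Does it simplify topology in any way beyond shrinking the diameter?

### 2.3. Theoretical contributions

Theorem 4.2 answers the first question for connected shapes in dimension $d\ge2$. To our knowledge, it is the first converse to the nesting theorem [14, Theorem 3.2]. It restricts the possible monotone quantities of the process (Corollary 4.6), and both of its assumptions are needed (Proposition 4.7).

For the second question, the worst-case answer is no. Persistence diagrams can follow those of any sequence of connected shapes with nested hulls (Corollary 5.1). The bound of [14, Theorem 5.3] can be improved by a factor of two and no more, even when the initial diagram is almost empty (Corollary 5.2).

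## 3. Small-bandwidth properties of the condensation process

We first isolate an elementary move that condensation can perform. The main result of this section is that a single input can perform any finite sequence of these moves.

### 3.1. A simple contraction

This subsection is only motivation. Consider two points with masses $w_0,w_1$ at distance $r$, and let $\tau=1$. In one step they approach each other by
$$\frac{w_1k(r)}{w_0+w_1k(r)}\,r\qquad\text{and}\qquad\frac{w_0k(r)}{w_1+w_0k(r)}\,r .$$
For small $\epsilon$, these displacements are nearly in the ratio $w_1^2:w_0^2$. The points therefore meet near their average weighted by *squared* masses. This takes roughly $1/k(r)$ steps, during which more distant points would hardly move.

Now consider a string of equally spaced points. If all its links shrink together, the whole string is drawn into its squared-mass average. This motion is unstable, since a shorter link pulls harder and shrinks faster. Backward in time, the same effect equalizes the links. We will therefore prescribe the string near the end of its motion and solve for its beginning.

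### 3.2. A general sequence of contractions

A *configuration* is a finite set of distinct points, called *atoms*, with positive masses summing to one.

**Definition 3.1 (Chain).** A *chain of spacing $R$* is a sequence $p_0,\dots,p_n$, $n\ge1$, with positive masses $w_0,\dots,w_n$, such that $p_{a+1}-p_a=Re_a$ for unit vectors $e_a$ lying in a common closed quarter circle. Its *center* is
$$\frac{\sum_aw_a^2\,p_a}{\sum_aw_a^2}.$$

The vectors $e_a$ have nonnegative inner products. Nonconsecutive points of a chain are therefore at least $\sqrt2R$ apart.

**Definition 3.2 (Contraction).** Suppose that some atoms of a configuration form a chain of spacing $R$. Suppose also that the remaining atoms are at distance at least $3R$ from each other and from the convex hull of the chain. A *contraction* replaces the chain by one atom, placed at its center and carrying its total mass.

A configuration $\mathsf Y'$ is an *ancestor* of $\mathsf Y$ if zero or more contractions turn $\mathsf Y'$ into $\mathsf Y$. Each atom of $\mathsf Y'$ then has a *descendant* in $\mathsf Y$.

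**Theorem 3.3.** *Let $\mathsf Y^0,\dots,\mathsf Y^M$ be configurations, each obtained from the preceding one by a contraction. Index the atoms of $\mathsf Y^0$ by $i\in I$, let $w_i$ be their masses, and let $y^\ell(i)$ be the descendant of $i$ in $\mathsf Y^\ell$. Fix $\eta>0$.*

*There is $\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and every probability vector $\tilde w$ with $\max_i|\tilde w_i-w_i|\le\epsilon_0$, there are a condensation process with masses $\tilde w$ and times $0=t_0<\dots<t_M$ such that*
$$|x_{t_\ell}(i)-y^\ell(i)|<\eta\qquad\text{for all }i\text{ and }\ell .$$

The proof uses three lemmas, proved in Appendices A–C. The first constructs the ideal motion of a chain.

**Lemma 3.4.** *Let $p$ be a chain of spacing $R$. There is a smooth family $p(r)$, $0<r\le R$, of chains of spacing $r$ with $p(R)=p$. They all lie in $\operatorname{conv}(p)$ and have the same masses and center as $p$. Their link directions $e_a(r)$ satisfy*
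$$w_a^2\,p_a'(r)=\lambda_{a-1}e_{a-1}-\lambda_ae_a\tag{3.1}$$
*for smooth functions $\lambda_0,\dots,\lambda_{n-1}>0$. Terms containing $\lambda_{-1}$ or $\lambda_n$ are omitted.*

The second shows that an approximate orbit that *ends* on this motion has followed it throughout.

**Lemma 3.5.** *In the setting of Lemma 3.4, fix $0<s<R'<R$ and put $T=\lceil1/k(R')\rceil$. Let $G$ be the condensation map for $n+1$ points with masses $\tilde w_a$. Suppose that*
$$z_T=p(s),\qquad\|z_{t+1}-G(z_t)\|\le\epsilon/T\quad(0\le t<T).$$
*As $\epsilon\to0$ and $\tilde w\to w$, we have $z_0=p(R')+o(1)$, and every $z_t$ is within $o(1)$ of $\{p(r):s\le r\le R\}$. Both estimates are uniform over such sequences.*

The third is a local version of the diameter bound in [14, Lemma 3.4]. For $B\subseteq I$, write $\mathsf X(B)=(x(i))_{i\in B}$.

**Lemma 3.6.** *Fix $\sigma,\omega,D>0$ and put $\kappa=k(\sigma)$. The following holds for $\epsilon$ sufficiently small in terms of $\sigma,\omega,D,\alpha,\tau$. Suppose that $\operatorname{diam}(\mathsf X)\le D$, that $B$ has mass at least $\omega$, and that $\operatorname{diam}\mathsf X(B)\le\sigma$. Suppose also that all other points are at distance at least $4\sigma$ from $\mathsf X(B)$. Then*
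$$\operatorname{diam}F(\mathsf X)(B)\le(1-\omega\kappa/2)\operatorname{diam}\mathsf X(B),$$
*and $F(\mathsf X)(B)$ lies within $\tau D\kappa^3/\omega$ of $\operatorname{conv}\mathsf X(B)$.*

These lemmas run in opposite directions. Lemma 3.5 locates clusters backward in time, provided that they are tight. Lemma 3.6 keeps clusters tight forward in time, provided that they are separated. We avoid a circular argument by introducing auxiliary centroids that satisfy the hypotheses of Lemma 3.5 by construction, and showing afterward that they are the true centroids.

*Proof of Theorem 3.3.* Identify each atom of $\mathsf Y^\ell$ with the set of indices whose descendant it is. These sets, called *blocks*, form a partition $\mathcal B_\ell$ of $I$. Let $y^\ell(B)$ be the position of the atom $B\in\mathcal B_\ell$. Let $\bar x_t(B)$ be the ordinary centroid of $\mathsf X_t(B)$ with masses $\tilde w$.

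The $\ell$th contraction acts on blocks $B^\ell_0,\dots,B^\ell_{n_\ell}\in\mathcal B_{\ell-1}$, which form a chain of spacing $R_\ell$. Let $p^\ell(r)$ be its motion from Lemma 3.4. For a family $(z(B))_{B\in\mathcal B_{\ell-1}}$, let $G_\ell$ apply the condensation map to these $n_\ell+1$ entries alone, with their $\tilde w$-masses, and fix the other entries.

Choose $\sigma>0$ with $8M\sigma\le\min(\eta,R_1,\dots,R_M)$, and put $s_\ell=\sigma/(2n_\ell)$. Choose $R'_\ell\in(s_\ell,R_\ell)$ with $\|p^\ell(R'_\ell)-p^\ell(R_\ell)\|\le\sigma/2$. With $\kappa=k(\sigma)$, set
$$T_\ell=\lceil1/k(R'_\ell)\rceil,\qquad t'_\ell=t_{\ell-1}+T_\ell,\qquad t_\ell=t'_\ell+\lceil\kappa^{-2}\rceil .$$
The chain will shrink to spacing $s_\ell$ by time $t'_\ell$ and collapse by time $t_\ell$. Throughout, $\epsilon_0$ is taken sufficiently small.

*Step 1: Choosing the input.* For an arbitrary $\mathsf X_0\in(\mathbb R^d)^I$, run the process and define auxiliary centroids, starting from $z_0=\mathsf X_0$.

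- For $t_{\ell-1}\le t<t'_\ell$ and $B\in\mathcal B_{\ell-1}$, let $z_{t+1}(B)$ be the projection of $\bar x_{t+1}(B)$ onto the closed ball of radius $\epsilon/T_\ell$ around $G_\ell(z_t)(B)$.
- For $B\in\mathcal B_\ell$, take the mass-weighted average of $z_{t'_\ell}(B')$ over the blocks $B'\in\mathcal B_{\ell-1}$ contained in $B$. Let $z_{t_\ell}(B)$ be the projection of $\bar x_{t_\ell}(B)$ onto the closed ball of radius $2\sigma$ around this average.

Each $z_t(B)$ is continuous in $\mathsf X_0$. By (2.1), the difference $z_t(B)-\bar x_0(B)$ is bounded independently of $\mathsf X_0$. We impose the conditions
$$\begin{aligned}z_{t_M}(B)&=y^M(B)&&(B\in\mathcal B_M),\\ z_{t'_\ell}(B^\ell_{a+1})-z_{t'_\ell}(B^\ell_a)&=p^\ell_{a+1}(s_\ell)-p^\ell_a(s_\ell)&&(1\le\ell\le M,\ 0\le a<n_\ell).\end{aligned}\tag{3.2}$$

These are $|\mathcal B_M|+\sum_\ell n_\ell=|I|$ vector equations. They have the form $A\mathsf X_0=H(\mathsf X_0)$, where $H$ is bounded and continuous, and the linear map $A$ is obtained by replacing each $z_t(B)$ on the left by $\bar x_0(B)$.

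If $A\mathsf X_0=0$, descending induction on $\ell$ shows that all block centroids vanish, so $\mathsf X_0=0$. Thus $A$ is invertible. Brouwer's theorem, applied to $A^{-1}H$ on a large ball, gives a solution of (3.2). We fix this input.

*Step 2: Locating the auxiliary centroids.* Put $\eta_\ell=4(M-\ell)\sigma$. We prove by descending induction that
$$|z_{t_\ell}(B)-y^\ell(B)|\le\eta_\ell\qquad(B\in\mathcal B_\ell).\tag{3.3}$$
For $\ell=M$, this is part of (3.2). Suppose it holds for $\ell$.

By (3.2), the chain entries of $z_{t'_\ell}$ equal $p^\ell(s_\ell)+b$ for some translation $b$. The hull of $p^\ell(s_\ell)$ has diameter at most $\sigma/2$ and contains the center of the chain. Hence $|b|\le\eta_\ell+3\sigma$.

Apply Lemma 3.5 after translating by $-b$. At each time $t\in[t_{\ell-1},t'_\ell]$, the chain entries are within $s_\ell/4$ of $p^\ell(r)+b$ for some $r\in[s_\ell,R_\ell]$. At $t=t_{\ell-1}$ we may take $r=R'_\ell$. The other entries stay within $\eta_\ell+2\sigma+\epsilon$ of their atoms. This proves (3.3) for $\ell-1$.

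Since $\eta_0\le R_\ell/2$, these estimates also give, for $t_{\ell-1}\le t\le t'_\ell$ and distinct $B,B'\in\mathcal B_{\ell-1}$,
$$|z_t(B)-z_t(B')|\ge\begin{cases}s_\ell/2&\text{if both blocks belong to the chain},\\2R_\ell&\text{otherwise}.\end{cases}\tag{3.4}$$
Also, (3.3) at $\ell=0$ shows that $\mathsf X_0$, and hence every $\mathsf X_t$, has diameter at most $D=\operatorname{diam}(\mathsf Y^0)+\eta$.

*Step 3: Identifying them with the true centroids.* Let $\omega=\frac12\min_iw_i$ and $\delta=\sigma\exp(-\omega/(2\kappa))$. The number $\delta$ is doubly exponentially small, so $\epsilon^{-\alpha}\delta=o(k(r))$ for every fixed $r$. We prove by forward induction that
$$z_t(B)=\bar x_t(B)\quad\text{and}\quad\operatorname{diam}\mathsf X_t(B)\le\delta\tag{3.5}$$
whenever $z_t(B)$ is defined. This is clear at $t=0$.

Suppose (3.5) holds at some $t\in[t_{\ell-1},t'_\ell)$. By (3.4), Lemma 3.6 applies to each block with $s_\ell/10$ in place of $\sigma$. The block diameters therefore do not increase.

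Moving every point to its block centroid changes $F(\mathsf X_t)$ by $O(\epsilon^{-\alpha}\delta)$. After this replacement, delete the kernel entries between pairs of blocks in the second case of (3.4). This changes the result by $O(k(2R_\ell))$ and leaves the map $G_\ell$. Consequently,
$$\|\bar x_{t+1}-G_\ell(z_t)\|=O(k(2R_\ell)).$$
The right side is less than $\epsilon/T_\ell$, since $T_\ell\, k(2R_\ell)\le2k(R_\ell)$. Thus the projection defining $z_{t+1}$ has no effect, and (3.5) holds at $t+1$.

Now suppose (3.5) holds at $t'_\ell$. Each block of $\mathcal B_\ell$ then has diameter at most $\sigma/2+2\delta\le\sigma$. By (3.4), the hulls of these blocks are at least $2R_\ell-2\sigma\ge14\sigma$ apart.

Apply Lemma 3.6 for $\lceil\kappa^{-2}\rceil$ steps. Each block stays within $O(\kappa)$ of its hull at time $t'_\ell$, so the separation hypothesis persists. At the end, its diameter is at most $\delta$, and its centroid has moved by at most $\sigma+O(\kappa)\le2\sigma$. This proves (3.5) at $t_\ell$.

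Together, (3.3) and (3.5) give $|x_{t_\ell}(i)-y^\ell(i)|\le\eta/2+\delta<\eta$. $\square$

## 4. Geometric universality of the condensation process

Theorem 3.3 reduces the construction of condensation processes to a question about finite configurations: where can the ancestors of a given configuration lie? We now answer this question and deduce the main theorem.

### 4.1. Realizable sequences of shapes

Let $m\ge1$, and let $\Pi$ be a compactly supported probability measure on $(\mathbb R^d)^{m+1}$. Denote its marginals by $\nu_0,\dots,\nu_m$ and their supports by $S_0,\dots,S_m$. We regard $\Pi$ as the desired distribution of the successive positions of a data point.

**Definition 4.1.** A condensation process of $N$ points with equal masses *follows $\Pi$ within $\eta$* if there are times $0=t_0<\dots<t_m$ such that
$$\max_j\mathrm d_H(\mathsf X_{t_j},S_j)<\eta,\qquad\mathrm d_P\Bigl(\frac1N\sum_{i=1}^N\delta_{(x_{t_0}(i),\dots,x_{t_m}(i))},\ \Pi\Bigr)<\eta .$$

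The first condition excludes stray points. The second requires the shapes to be formed by the bulk of the data.

**Theorem 4.2.** *Let $d\ge2$, and suppose that $S_0,\dots,S_{m-1}$ are connected. The following are equivalent.*

1. *$\operatorname{conv}(S_0)\supseteq\operatorname{conv}(S_1)\supseteq\dots\supseteq\operatorname{conv}(S_m)$.*
2. *For every $\eta>0$, some condensation process follows $\Pi$ within $\eta$.*
3. *For every $\eta>0$, there are $N_0$ and $\epsilon_0>0$ such that, for all $N\ge N_0$ and $\epsilon\le\epsilon_0$, the process follows $\Pi$ within $\eta$ for a nonempty open set of inputs in $(\mathbb R^d)^N$.*

We construct ancestors by reversing contractions. Let $y$ be an atom, and let $C$ be a compact convex set containing no other atom. Consider a chain in $C$ with center $y$ and the same total mass as $y$. If its spacing is small enough in terms of the configuration and $C$, replacing $y$ by this chain gives an ancestor. We call this *expanding $y$ in $C$*.

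Two lemmas are needed. The first uses straight chains to move mass. It exploits the fact that one light atom can dominate the squared masses of many lighter ones.

**Lemma 4.3.** *Let $d\ge2$, let $U\subseteq\mathbb R^d$ be open and connected, and let $y$ be an atom of a configuration in $U$. Let $O\subseteq U$ be nonempty and open, and let $0<\gamma<1$. By expanding only $y$ and atoms created from it, one can obtain an ancestor in $U$ in which at least a fraction $1-\gamma$ of the mass of $y$ lies in $O$.*

*Proof.* First suppose that $y$ and $O$ lie in an open ball contained in $U$. Since $d\ge2$, we can choose $y'\in O\setminus\{y\}$ so that the line through $y$ and $y'$ contains no other atom. Let $C\subseteq U$ be a compact segment of this line containing $[y,y']$ in its relative interior. Fix $c\in(0,1)$ such that $y+u(y'-y)\in O$ for all $u\in[1-c,1]$.

Put $p_a=y+(a/n)(y'-y)$ for $0\le a\le n$. Distribute the mass of $y$ as follows:

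- a fraction $\gamma/2$ goes to $p_0$;
- a fraction $\gamma/2$ is spread evenly over all the $p_a$;
- the remainder is spread evenly over the $p_a$ with $a\ge(1-c)n$.

Then $w_0$ is bounded below, while $\sum_{a\ge1}w_a^2=O(1/n)$. The center is therefore $y+O(1/n)$. Translate the chain along the line so that its center is exactly $y$. For large $n$, it lies in $C$, its points with $a\ge(1-c)n$ lie in $O$, and it is a valid expansion.

In general, choose open balls $B_1,\dots,B_J\subseteq U$ such that $y\in B_1$, consecutive balls meet, and $B_J$ meets $O$. Apply the first case successively with targets $B_1\cap B_2,\dots,B_{J-1}\cap B_J,\,B_J\cap O$. At each stage, expand every atom that reached the preceding target, with $\gamma/J$ in place of $\gamma$. $\square$

The second lemma uses bent chains to move all atoms into a given connected set. Filling triangles to obtain a convex hull is an idea borrowed from the proof of Bochner's tube theorem [13, Section 2.5].

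**Lemma 4.4.** *Let $d\ge2$, and let $U\subseteq\mathbb R^d$ be open and connected. Every configuration in $\operatorname{conv}(U)$ has an ancestor in $U$.*

*Proof.* Call a connected open set $V\supseteq U$ *clearable* if every configuration in $V$ has an ancestor in $U$. The set $U$ is clearable. Since configurations are finite, so is the union of any totally ordered family of clearable sets. By Zorn's lemma there is a maximal clearable set $V$, and it suffices to show that $V$ is convex. We first prove
$$[a,c]\cup[c,b]\subseteq V\ \text{ and }\ \langle a-c,b-c\rangle\le0\quad\Longrightarrow\quad\operatorname{conv}\{a,b,c\}\subseteq V.\tag{4.1}$$

This is trivial for collinear points. Otherwise, use coordinates
$$x=c+\xi_1(a-c)+\xi_2(b-c)+\xi_\perp,$$
where $\xi_\perp$ is orthogonal to the plane of the triangle. Consider the open convex neighborhood
$$W=\{\xi_1>-\gamma,\ \xi_2>-\gamma,\ \xi_1+\xi_2<1+\gamma,\ |\xi_\perp|<\gamma\}$$
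of the triangle. For small $\gamma$, the part of $W$ where $\min(\xi_1,\xi_2)\le0$ lies in $V$. Given a configuration in $V\cup W$, we will expand all its atoms in $W$ into this part.

Treat one plane $\xi_\perp=\text{const}$ at a time, and let $y_1,\dots,y_J$ be its atoms in $W$. Choose $\rho$ close to $1$ so that $h=\xi_1+\rho\xi_2$ takes distinct values on them, and order them by increasing $h$. Choose $h_i$ slightly above $h(y_i)$, with $h_i<h(y_{i+1})$ for $i<J$. Choose also
$$-\gamma<g_1<\dots<g_J<0,$$
with $g_J$ less than the coordinates $\xi_1,\xi_2$ of every $y_i$. In this plane, define the triangles
$$\Delta_i=\{\xi_1\ge g_i,\ \xi_2\ge g_i,\ h\le h_i\}.$$
They lie in $W$ if $|\rho-1|$ and the differences $h_i-h(y_i)$ are small enough. Each $y_i$ is in the relative interior of $\Delta_i$.

For $i=1,\dots,J$ in turn, consider the two sides of $\Delta_i$ through its vertex $(g_i,g_i)$. Take the points on these sides whose distance from that vertex is an integer multiple of $R$. They form a chain, because its links point along $c-a$ and $b-c$, which have nonnegative inner product.

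For small $R$, the point $y_i$ lies in the relative interior of the hull of this chain. Hence $y_i=\sum_l\beta_lp_l$ for positive coefficients $\beta_l$ summing to one. Masses proportional to $\sqrt{\beta_l}$ make $y_i$ the center.

At this stage $\Delta_i$ contains no other atom. Indeed, the atoms $y_j$ with $j>i$ have $h>h_i$, and those created from $y_j$ with $j<i$ have $\min(\xi_1,\xi_2)=g_j<g_i$. The expansion is therefore valid for small $R$, and its atoms lie in $V$.

After all planes have been treated, we have an ancestor in $V$. Thus $V\cup W$ is clearable, and maximality gives $W\subseteq V$. This proves (4.1).

Now fix $a\in V$. The set $E=\{b\in V:[a,b]\subseteq V\}$ is open and nonempty. Let $b\in V$ be in its closure. Take a ball in $V$ centered at $b$ and a point $b'\in E$ in that ball. The point $c\in[a,b']$ nearest to $b$ lies in the same ball and satisfies $\langle a-c,b-c\rangle\le0$. By (4.1), $b\in E$. Since $V$ is connected, $E=V$, and so $V$ is convex. $\square$

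*Proof of Theorem 4.2.* Clearly (3) implies (2). If (2) holds, then $\mathsf X_{t_{j+1}}\subseteq\operatorname{conv}(\mathsf X_{t_j})$ places $S_{j+1}$ within $2\eta$ of $\operatorname{conv}(S_j)$ for every $\eta$. This gives (1).

Assume (1), and let $0<\eta<1$. The sets $U_j=S_j^{\eta/4}$ are connected for $j<m$, and $U_{j+1}\subseteq\operatorname{conv}(U_j)$.

Choose a finite $\eta/4$-net of the support of $\Pi$, consisting of points $\zeta^g=(\zeta^g_0,\dots,\zeta^g_m)$ in that support. Send each point of the support to a nearest net point. This gives a measure $\Pi'=\sum_g\pi_g\delta_{\zeta^g}$ with all $\pi_g>0$ and $\mathrm d_P(\Pi',\Pi)\le\eta/4$. Let $O^g_j\subseteq U_j$ be the open ball of radius $\eta/4$ around $\zeta^g_j$.

We construct configurations $\mathsf Y_j\subseteq U_j$ backward. For $\mathsf Y_m$, take distinct atoms of masses $\pi_g$, one in each $O^g_m$. Call $g$ the *type* of such an atom, and let atoms created by expansions inherit their type.

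Given $\mathsf Y_{j+1}$, Lemma 4.4 provides an ancestor in $U_j$. Apply Lemma 4.3 to each of its atoms, with target $O^g_j$ for type $g$ and with $\gamma=\eta/(4m)$. Call the result $\mathsf Y_j$. This construction uses at least one expansion.

Every ball $O^g_j$ contains an atom of $\mathsf Y_j$, so $\mathrm d_H(\mathsf Y_j,S_j)\le\eta/2$. Within each type $g$, all but a fraction $m\gamma=\eta/4$ of the mass of $\mathsf Y_0$ has its descendant in $O^g_j$ for every $j$. The joint law of the descendants is therefore within $\eta/4$ of $\Pi'$, and within $\eta/2$ of $\Pi$.

Apply Theorem 3.3 with accuracy $\eta/4$ to the full sequence of contractions from $\mathsf Y_0$ to $\mathsf Y_m$. For all large $N$, we can choose admissible masses $\tilde w_i$ that are positive multiples of $1/N$ and satisfy $\sum_i|\tilde w_i-w_i|<\eta/4$. Repeating point $i$ exactly $N\tilde w_i$ times gives a process with equal masses that follows $\Pi$ within $\eta$. The inequalities in Definition 4.1 are strict and $F$ is continuous, so they persist on a neighborhood of this input. $\square$

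In particular, the input can be chosen with distinct points and with no ties among its pairwise distances. No relation between $N$ and $\epsilon$ is required.

### 4.2. Random samples and monotone quantities

The inputs in Theorem 4.2 can be found next to almost every large sample.

**Corollary 4.5.** *Assume the equivalent conditions of Theorem 4.2, and fix $\eta>0$. Let $u(1),u(2),\dots$ be independent samples from $\nu_0$. There is $\epsilon_0>0$ such that, almost surely, the following holds for all large $N$ and all $\epsilon\le\epsilon_0$. Some input with $\max_{i\le N}|x_0(i)-u(i)|<\eta$ generates a process that follows $\Pi$ within $\eta$.*

*Proof.* Put $r=\eta/4$ and $c=\inf_{y\in S_0}\nu_0(\{y\}^r)$, which is positive by compactness. Take $0<\gamma<\min(r,c/2)$, and let $\mathsf X_0$ be given by Theorem 4.2 with accuracy $\gamma$. Almost surely, the empirical measure of the sample is eventually within $\gamma$ of $\nu_0$.

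Let $A$ be a nonempty subfamily of the sample, counted with multiplicity. If $S_0\subseteq A^{3r}$, then $\mathsf X_0\subseteq A^{4r}$. Otherwise, connectedness gives a point of $S_0$ at distance exactly $2r$ from $A$. Its $r$-ball lies in $A^{3r}\setminus A^r$, so
$$\frac{|A|}N\le\nu_0(A^r)+\gamma\le\nu_0(A^{3r})-c+\gamma\le\frac{|\mathsf X_0\cap A^{4r}|}N .$$
In both cases $A^{4r}$ contains at least $|A|$ points of $\mathsf X_0$. Hall's marriage theorem gives the required labeling of $\mathsf X_0$. $\square$

Every monotone function of the convex hull is monotone along the process. The next corollary is a converse. We equip compactly supported probability measures with the metric $\mathrm d_P(\mu,\nu)+\mathrm d_H(\operatorname{supp}\mu,\operatorname{supp}\nu)$, and we identify a dataset with its empirical measure.

**Corollary 4.6.** *Let $d\ge2$, and let $\Phi$ be a continuous real function of compactly supported probability measures on $\mathbb R^d$. Suppose that, for each bandwidth in some sequence tending to zero, $\Phi$ is nonincreasing along every condensation process. Then, on measures with connected support, $\Phi$ is a monotone function of the convex hull of the support alone.*

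*Proof.* Suppose that $S_0$ is connected and $\operatorname{conv}(S_1)\subseteq\operatorname{conv}(S_0)$. Apply Theorem 4.2 to $\nu_0\otimes\nu_1$ and let $\eta\to0$. This gives $\Phi(\nu_1)\le\Phi(\nu_0)$. If both supports are connected and have the same hull, the reverse inequality also holds. $\square$

For example, the variance is not monotone. The objective of [17] is consistent with this corollary because it changes with the bandwidth.

### 4.3. The role of the assumptions

**Proposition 4.7.** *The implication from (1) to (3) in Theorem 4.2 fails if $d=1$. It also fails if $S_0$ is allowed to be disconnected.*

*Proof.* On the line, $u\mapsto k(|u|)$ is log-concave. The rows of $\mathbf P$ therefore increase with $x(i)$ in the likelihood ratio order, and hence in the stochastic order. So $\mathbf P$ and $\mathbf P^\tau$ preserve nondecreasing functions of position, and condensation preserves the order of the points. It cannot approximate the law of $(Z,-Z)$ for $Z$ uniform on $[-1,1]$.

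For the second claim, let $\nu_1$ be uniform on a unit segment, and let $\nu_0$ put mass $1/2$ at each endpoint. Take $\eta=1/100$ and $\sigma=2\eta$. A process following $\nu_0\otimes\nu_1$ within $\eta$ starts with two groups, each of diameter at most $\sigma$ and mass at least $1/4$.

For small $\epsilon$, Lemma 3.6 keeps both diameters at most $\sigma$ up to and including the first time the groups are less than $4\sigma$ apart. From then on, the whole dataset has diameter at most $6\sigma$. Every $\mathsf X_t$ is thus covered by two sets of diameter at most $6\sigma$, and it cannot be within $\eta$ of the segment in Hausdorff distance. $\square$

## 5. Topological universality of the condensation process

We now apply Theorem 4.2 to the topological descriptions used in [14]. For a compact set $S$, let $\mathcal D^q_S$ be the degree-$q$ persistence diagram of its Vietoris–Rips filtration, in reduced homology with $\mathbb Z_2$ coefficients. The complex at scale $r$ consists of the finite subsets of diameter less than $r$. The stability theorem [6, Theorem 5.2] bounds the bottleneck distance by
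$$\mathrm d_b(\mathcal D^q_S,\mathcal D^q_{S'})\le2\,\mathrm d_H(S,S').\tag{5.1}$$

Convex sets have empty diagrams. Indeed, scaling toward a point in small steps contracts any finite subcomplex through contiguous simplicial maps, as in [11].

### 5.1. Persistent homology

**Corollary 5.1.** *Let $d\ge2$, and let $S_0,\dots,S_m\subset\mathbb R^d$ be nonempty compact sets with decreasing convex hulls. Suppose that all except possibly $S_m$ are connected. For every $\eta>0$, all large $N$, and all small $\epsilon$, there are a condensation process and times $0=t_0<\dots<t_m$ with*
$$\mathrm d_H(\mathsf X_{t_j},S_j)<\eta,\qquad\mathrm d_b(\mathcal D^q_{\mathsf X_{t_j}},\mathcal D^q_{S_j})<2\eta\qquad\text{for all }j\text{ and }q.$$

*Proof.* Each $S_j$ is the support of a probability measure. Apply Theorem 4.2 to the product of these measures and use (5.1). $\square$

For instance, let $S_j$ alternate between the unit disk and its boundary. The degree-one diagram of the circle is $\{(0,\sqrt3)\}$ [1]. We obtain processes with
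$$\sum_t\mathrm d_b(\mathcal D^1_{\mathsf X_t},\mathcal D^1_{\mathsf X_{t+1}})\ge m\Bigl(\frac{\sqrt3}2-4\eta\Bigr),$$
although the diameter stays within $2\eta$ of $2$ until time $t_m$. No function of the diameter bounds the total topological change, even in the plane.

For two individual times $t\le t'$, the bound in [14, Theorem 5.3] is $\operatorname{diam}(\mathsf X_t)$. Halving it is elementary. The halved bound is sharp, even for features created by the process itself.

**Corollary 5.2.** *For all $q$ and $t\le t'$,*
$$\mathrm d_b(\mathcal D^q_{\mathsf X_t},\mathcal D^q_{\mathsf X_{t'}})\le\tfrac12\operatorname{diam}(\mathsf X_t).$$
*The constant is optimal for $q=0$, $d\ge2$, and for $q=1$, $d\ge6$. It remains optimal when $\mathcal D^q_{\mathsf X_t}$ is required to be arbitrarily close to the empty diagram, relative to the diameter.*

*Proof.* Both diagrams lie in $[0,\operatorname{diam}(\mathsf X_t)]^2$, so matching all their points to the diagonal proves the bound.

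For optimality, it suffices to find a compact set $S$ whose diagram contains $(0,\operatorname{diam}S)$. We can then apply Corollary 5.1 to $S_0=\operatorname{conv}(S)$ and $S_1=S$. For $q=0$, take two points.

For $q=1$, let $(b_j)_{j\in\mathbb Z/6}$ be orthonormal. Let $S$ be the closed curve parametrized over $\mathbb R/6\mathbb Z$ by
$$j+u\ \longmapsto\ \cos(\pi u/2)\,b_j+\sin(\pi u/2)\,b_{j+1},\qquad0\le u\le1 .$$
Its diameter is $\sqrt2$. Two points at a smaller distance share a positive coordinate, so their parameters differ by an increment in $(-2,2)$.

At any scale below $\sqrt2$, the increments around a triangle sum to a multiple of $6$ of absolute value less than $6$, and hence to zero. The winding number, and its parity, are therefore well defined on first homology. An arbitrarily fine inscribed polygon has winding number one. Thus $(0,\sqrt2)\in\mathcal D^1_S$. $\square$

### 5.2. Clustering

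**Remark 5.3.** The last shape in Theorem 4.2 need not be connected, so the theorem also prescribes clusters. Let $Z$ have a connected compact support $S_0$, and let $c_1,\dots,c_J$ be distinct points of $\operatorname{conv}(S_0)$. Let $g$ be any random label, jointly distributed with $Z$, that takes each value in $\{1,\dots,J\}$ with positive probability.

Apply Corollary 4.5 to the law of $(Z,c_g)$. A small perturbation of a large sample then condenses into $J$ tight clusters, with approximately the prescribed joint law of initial position and cluster. The label may even be independent of $Z$. Huguet et al. propose extending the link between condensation and hierarchical clustering to soft kernels [14, Section 6]. Any extension covering all inputs must allow such clusterings, even when all pairwise distances are distinct.

## 6. Discussion

We have characterized the sequences of connected shapes that diffusion condensation can approximate in dimension at least two. Nesting of convex hulls, which holds for every averaging procedure, is also sufficient. At small bandwidth, stronger guarantees of geometric or topological simplification must therefore restrict the input or the running time.

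The result is a worst-case statement. The inputs form an open set, but we do not claim that a random sample is likely to fall in it, and we give no explicit values of $N_0$ or $\epsilon_0$. Shapes are prescribed only at the times $t_j$, which are exponential in $\epsilon^{-\alpha}$. Since all chain spacings can be taken below $\eta$, the proof gives $t_m\le\exp((\eta/\epsilon)^\alpha)$ for small $\epsilon$. For comparison, the convergence bound of [14, Theorem 3.5] at constant bandwidth is of order $\exp((\operatorname{diam}(\mathsf X_0)/\epsilon)^\alpha)$.

We have not treated the box kernel, the merge step, or density normalization. Bistochastic kernels seem especially interesting. They preserve the mean and decrease the data distribution in the convex order, so Theorem 4.2 cannot hold for them as stated. It is natural to ask whether the convex order is then the only constraint.

## Appendix A. Proof of Lemma 3.4

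Choose orthonormal coordinates in a plane containing the chain so that $e_a=(\cos\phi_a,\sin\phi_a)$ with $\phi_a\in[0,\pi/2]$. We seek a solution of (3.1) with $p_{a+1}-p_a=re_a$. Subtracting consecutive velocities gives
$$(re_a)'=\frac{\lambda_ae_a-\lambda_{a+1}e_{a+1}}{w_{a+1}^2}+\frac{\lambda_ae_a-\lambda_{a-1}e_{a-1}}{w_a^2}.$$
The components parallel and perpendicular to $e_a$ are
$$1=\Bigl(\frac1{w_a^2}+\frac1{w_{a+1}^2}\Bigr)\lambda_a-\frac{\cos(\phi_{a+1}-\phi_a)}{w_{a+1}^2}\lambda_{a+1}-\frac{\cos(\phi_{a-1}-\phi_a)}{w_a^2}\lambda_{a-1},\tag{A.1}$$
$$-r\phi_a'=\frac{\lambda_{a+1}}{w_{a+1}^2}\sin(\phi_{a+1}-\phi_a)+\frac{\lambda_{a-1}}{w_a^2}\sin(\phi_{a-1}-\phi_a).\tag{A.2}$$

The matrix of the linear system (A.1) is symmetric, with quadratic form
$$\sum_{a=0}^n\frac{|\lambda_{a-1}e_{a-1}-\lambda_ae_a|^2}{w_a^2}.$$
If this form vanishes, then successively $\lambda_0=0$, $\lambda_1=0$, and so on. The matrix is thus positive definite for all angles, and (A.1) defines a smooth function $\lambda(\phi)$.

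On the cube $[0,\pi/2]^n$, the off-diagonal entries are nonpositive. A symmetric positive definite matrix with this property has an entrywise nonnegative inverse with positive diagonal. Hence $\lambda(\phi)>0$ on the cube.

In the variable $\log(R/r)$, equation (A.2) is a smooth autonomous system. On the cube, its $a$th component is nonnegative where $\phi_a=0$ and nonpositive where $\phi_a=\pi/2$. The cube is therefore forward invariant, and the solution exists for all $r\in(0,R]$.

Define $p(r)$ by the links $re_a(r)$ and the requirement that its center stay fixed. Its derivative has the same consecutive differences as the velocities prescribed by (3.1). Both also have zero $w^2$-weighted sum, so they coincide.

Finally, as $r$ decreases, (3.1) moves each point along a nonnegative combination of the vectors pointing to its neighbors. The maximum of a linear functional over the chain cannot increase under this motion. Hence $p(r)\subseteq\operatorname{conv}(p)$. $\square$

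## Appendix B. Proof of Lemma 3.5

The reversed dynamics resembles a system of inflating hard spheres. We use a comparison estimate of the kind familiar from sweeping processes with non-overlap constraints [16].

Equip $(\mathbb R^d)^{n+1}$ with the inner product $\langle u,v\rangle_w=\sum_aw_a^2\langle u_a,v_a\rangle$, and take gradients with respect to it. For a probability vector $\mu$ on unordered pairs of distinct indices, put
$$f_\mu(u)=\frac12\sum_{a<b}\mu_{ab}|u_a-u_b|^2,\qquad f(u)=\min_\mu f_\mu(u)=\frac12\min_{a<b}|u_a-u_b|^2 .$$
Then $(\nabla f_\mu(u))_a=w_a^{-2}\sum_{b\ne a}\mu_{ab}(u_a-u_b)$. Since $f_\mu$ is a quadratic form,
$$\langle\nabla f_\mu(v),v-q\rangle_w=f_\mu(v)-f_\mu(q)+f_\mu(v-q).\tag{B.1}$$

*The ideal motion.* Change variables by $d\theta=r^{-1}\sum_a\lambda_a\,dr$, with $\theta=0$ at $r=s$, and put $q(\theta)=p(r)$. Let $\Theta'<\Theta$ correspond to $R'<R$. Equation (3.1) becomes
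$$q'=\nabla f_{\mu^*}(q),\qquad f_{\mu^*}(q)=f(q).\tag{B.2}$$
Here $\mu^*$ gives the pair $\{a,a+1\}$ weight proportional to $\lambda_a$. The second identity holds because consecutive points realize the minimum distance.

*The reversed orbit.* Put $u^j=z_{T-j}$ and write $u^j=G(u^{j+1})+\xi^j$, where $\|\xi^j\|\le\epsilon/T$. Define
$$h_j=\tau\sum_{a<b}\tilde w_a\tilde w_b\,k(|u^{j+1}_a-u^{j+1}_b|),\qquad\theta_j=\sum_{i<j}h_i .$$
Let $\mu^j$ be the probability vector proportional to the summands of $h_j$.

Let $v$ be the piecewise linear path with $v(\theta_j)=u^j+\sum_{i<j}\xi^i$. Then $v(0)=q(0)$. On the $j$th interval $[\theta_j,\theta_{j+1}]$, by construction and (2.1),
$$v'=\frac{u^{j+1}-G(u^{j+1})}{h_j},\qquad v=u^{j+1}+O(\epsilon).$$

Suppose that $\theta\le\Theta$ lies in this interval and that $\|v(\theta)-q(\theta)\|\le s/8$. Then $u=u^{j+1}$ is bounded, and its points are at least $s/2$ apart. Its diffusion matrix satisfies $\mathbf P=\mathbf I+o(1)$, and
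$$(u-\mathbf Pu)_a=\frac{h_j}{\tau}\cdot\frac{\sum_{b\ne a}\mu^j_{ab}(u_a-u_b)}{w_a^2+o(1)}.$$
Also,
$$\mathbf I-\mathbf P^\tau=(\mathbf I+\dots+\mathbf P^{\tau-1})(\mathbf I-\mathbf P)=(\tau\mathbf I+o(1))(\mathbf I-\mathbf P).$$
Finally, a pair whose distance exceeds the minimum by at least a fixed $\gamma>0$ has $\mu^j$-weight $O(k(\gamma))=o(1)$. It follows that, uniformly,
$$v'=\nabla f_{\mu^j}(v)+o(1),\qquad f_{\mu^j}(v)=f(v)+o(1).\tag{B.3}$$

*Comparison.* By (B.2) and (B.3),
$$f_{\mu^*}(q)\le f_{\mu^j}(q),\qquad f_{\mu^j}(v)\le f_{\mu^*}(v)+o(1).$$
Apply (B.1) to $\mu^j$, and to $\mu^*$ with $v$ and $q$ exchanged. Adding the results gives, almost everywhere,
$$\frac12\frac d{d\theta}\|v-q\|_w^2\le f_{\mu^j}(v-q)+f_{\mu^*}(v-q)+o(1)\le C\|v-q\|_w^2+o(1),$$
where $C$ depends only on $w$.

By Grönwall's inequality, $v-q=o(1)$ until $\|v-q\|$ first reaches $s/8$. That value is therefore never reached, and
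$$v=q+o(1)\quad\text{uniformly on }[0,\min(\theta_T,\Theta)].\tag{B.4}$$

*Timing.* It remains to prove that $\theta_T\to\Theta'$. Let $r_j$ be the minimum distance in $u^{j+1}$. Then $h_j$ is within constant factors of $k(r_j)$. Fix $\gamma>0$ with $\Theta'+2\gamma<\Theta$.

If $\theta_T\le\Theta'-\gamma$, then (B.4) gives $r_j\le R'-c$ for all $j$, with a fixed $c>0$. Thus $\theta_T$ is at least a constant times $k(R'-c)/k(R')$. This tends to infinity, a contradiction.

If $\theta_T\ge\Theta'+2\gamma$, then every interval $[\theta_j,\theta_{j+1}]$ meeting $[\Theta'+\gamma,\Theta'+2\gamma]$ has $r_j\ge R'+c$, with a fixed $c>0$. The total length of these intervals is $O(Tk(R'+c))=o(1)$. They cannot cover an interval of length $\gamma$, again a contradiction.

Hence $\theta_T\to\Theta'$, and (B.4) holds on all of $[0,\theta_T]$. Since $z_{T-j}=v(\theta_j)+O(\epsilon)$, both claims follow. $\square$

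## Appendix C. Proof of Lemma 3.6

Put $\Delta=\operatorname{diam}\mathsf X(B)$. For $i\in B$, the denominator of $\mathbf P(i,j)$ lies between $\omega\kappa$ and $1$. Since $k(4\sigma)\le\kappa^4$,
$$\mathbf P(i,j)\ge w_j\kappa\quad(j\in B),\qquad\mathbf P(i,j)\le w_j\kappa^3/\omega\quad(j\notin B).$$

Let $\mathsf Y=\mathbf P^l\mathsf X$ with $0\le l<\tau$, so that $\operatorname{diam}(\mathsf Y)\le D$. Fix $i_0\in B$, and obtain $\mathsf Y'$ by replacing $y(j)$ with $y(i_0)$ for every $j\notin B$. For $i\in B$,
$$(\mathbf P\mathsf Y')(i)\in\operatorname{conv}\mathsf Y(B),\qquad|(\mathbf P(\mathsf Y-\mathsf Y'))(i)|\le D\kappa^3/\omega .$$
Iterating over $l$ proves the claim about the hull.

Two rows $i,i'\in B$ of $\mathbf P$ share probability mass at least $\omega\kappa$. Hence
$$|(\mathbf P\mathsf Y')(i)-(\mathbf P\mathsf Y')(i')|\le(1-\omega\kappa)\operatorname{diam}\mathsf Y(B).$$
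For positive numbers, $|a-b|\le\max(a,b)\,|\log a-\log b|$. Together with (2.2), this bounds the contribution of $\mathsf Y-\mathsf Y'$ to the difference of the two rows by
$$D\sum_{j\notin B}|\mathbf P(i,j)-\mathbf P(i',j)|\le\frac{2\alpha D^\alpha\epsilon^{-\alpha}\kappa^3}{\omega}\,\Delta\le\frac{\omega\kappa}2\,\Delta$$
for small $\epsilon$. Thus $\operatorname{diam}\mathsf Y(B)\le\Delta$ implies $\operatorname{diam}(\mathbf P\mathsf Y)(B)\le(1-\omega\kappa/2)\Delta$. Induction on $l$ completes the proof. $\square$
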